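# A Sampling Theorem for Steerable Networks with No Nyquist Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable networks are designed for functions on $\mathbb R^d$ but are run on pixels, which alias every frequency above the Nyquist limit. We prove that continuous rotation symmetry removes this limit in every dimension $d\ge2$. A rotation invariant distribution of bounded, band-limited images is determined by the distribution of its pixels, however coarse the grid. Dually, every Clebsch–Gordan network is exactly the rotation average of a network that sees only pixels. No sparsity, low dimensionality or genericity is assumed, and neither translations nor finite rotation groups suffice. We also determine the cost. For point samples of images of bandwidth $B$, estimating correlations of order $n$ to a small accuracy $\delta$ takes $\delta^{-2}\exp(B^{\gamma+o(1)})$ noisy images in the worst case, where $\gamma=\max\{2,\,2n/(d-1)\}$.

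## 1 Introduction

A steerable convolutional network responds to a rotation of its input by a prescribed linear transformation of its features. The guarantee holds in the continuum. An implementation receives values on a grid, and a typical rotation does not map that grid to itself. Kundu and Kondor (2025) bound the resulting *loss of equivariance* in terms of the mismatch between the two grids. In their experiments, networks trained on rotated data do markedly better than networks trained without it, and they suggest that the rotations compensate for discretization.

This raises a question that an error bound cannot answer: how much of what the grid discards can rotations restore? For band-limited images, we show that they restore all of it, at the level of distributions and of averages over poses. The reason is the same mismatch that causes the loss of equivariance. Rotated copies of the grid, taken together, come close to most large configurations of points.

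### 1.1 Related Work

Steerable networks were developed by Cohen and Welling (2017) and Weiler et al. (2018), among others. The universality theorem of Yarotsky (2022) and the equivariance bounds of Tan et al. (2026) become exact as the grid spacing tends to zero. At fixed spacing, the usual response to aliasing is to filter out high frequencies (Zhang, 2019; Karras et al., 2021). We keep both the grid and the high frequencies.

The closest results concern learning from incomplete measurements with the help of symmetry, as proposed by Chen et al. (2021). Tachella et al. (2023) identify low dimensional signal sets, invariant under a cyclic group, from generic measurements. They also show that finitely many incomplete measurement operators cannot identify arbitrary distributions. Scanvic et al. (2023) prove that rigid motions cannot recover frequencies removed by a low-pass filter, whereas scalings can. Bendory et al. (2020) study the recovery of a single generic one dimensional signal from shifted and subsampled copies. Subedi and Tewari (2026) show that operators learned on a coarse grid need not transfer to a finer one, and give error bounds under Hölder assumptions. Our results cover arbitrary invariant distributions, including infinite dimensional ones, under ordinary pixel sampling.

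Without symmetry, stable sampling requires the density found by Landau (1967). Shapiro and Silverman (1960) avoid aliasing of power spectra by randomizing the sample locations. For point samples of a radial function, our sampling theorem follows from that of Beurling (1989), because the gaps between distances in $\mathbb Z^d$ tend to zero. Determining a distribution requires correlations of all orders, which do not reduce to one variable.

Several ingredients of the proofs are borrowed. Combining points of controlled growth with a Remez inequality follows Kovrijkine (2001), and Yomdin (2011) gives a related inequality for discrete sets. Our treatment of pixel shape is a form of the Pompeiu problem (Brown et al., 1973). The sharp exponent uses the point count of Franke, Manin and Tschinkel (1989).

### 1.2 Main Contribution

We prove that a band-limited function of several points of $\mathbb R^d$ is stably determined by its grid samples, at any bandwidth, provided that it has a finite Fourier cutoff on the rotation group (Theorem 1). This holds for every compactly supported separable pixel response of unit mass.

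Two consequences follow. Coarse data determine the image distribution and the optimal equivariant predictor at full resolution (Theorem 2). The discretization error of a Clebsch–Gordan network can be removed exactly from any finite set of rotational frequencies (Theorem 3).

For point sampling, we characterize the rotation groups that have no Nyquist limit (Proposition 2). We then find the exponent governing stability and sample complexity, in every dimension and for every correlation order (Theorem 4).

## 2 The Principles Behind Classical Sampling

### 2.1 Images and Pixels

Throughout, $d\ge2$, $\mu$ is the Haar probability measure on $\mathrm{SO}(d)$, and $[R\cdot f](x)=f(R^{-1}x)$. A configuration is a point $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n=\mathbb R^m$, where $m=dn$. We write $RX=(Rx_1,\dots,Rx_n)$ and $f^{\otimes n}(X)=\prod_j f(x_j)$.

**Definition 1.** A bounded continuous function on $(\mathbb R^d)^n$ has *bandwidth* $B$ if its distributional Fourier transform is supported in $\{\xi:|\xi_j|\le B\text{ for all }j\}$. The set $\mathcal X_B$ of *images* consists of the real functions on $\mathbb R^d$ with bandwidth $B$ and $\|f\|_\infty\le1$.

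Frequencies are measured in cycles per pixel, so the Nyquist limit is $B=1/2$. By Bernstein's inequality, $\mathcal X_B$ is compact and metrizable under locally uniform convergence.

**Definition 2.** A *pixel response* is a product $\phi=\phi_1\otimes\dots\otimes\phi_d$ of compactly supported finite real measures on $\mathbb R$, each of total mass one. The samples of a function $M$ on $(\mathbb R^d)^n$ are
$$SM(Z)=\int M(Z+Y)\,d\phi^{\otimes n}(Y),\qquad Z\in\mathbb Z^m .$$

The choice $\phi=\delta_0$ is *point sampling*. The nearest neighbor and linear interpolation kernels, used as averaging weights, are also pixel responses. Note that $S(f^{\otimes n})=(Sf)^{\otimes n}$.

### 2.2 Aliasing

Above the Nyquist limit, translation symmetry does not recover the missing information, and exact invariance is too much to ask of a network.

**Proposition 1.** *Consider point sampling with $B>1$.*

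*(a) Two different translation invariant distributions on $\mathcal X_B$ have the same pixel distribution.*

*(b) If $\mathcal N$ is any function of the pixels and $\mathcal N\circ S$ is translation invariant on $\mathcal X_B$, then $\mathcal N\circ S$ is constant on $\mathcal X_{B-1}$.*

*Proof.* Let $t$ be the first coordinate of $x$. For (a), take $\cos(2\pi t+\theta)$ and the constant image $\cos\theta$, with $\theta$ uniform. For (b), let $f\in\mathcal X_{B-1}$. The image $f\cos^2(\pi t)\in\mathcal X_B$ has the same pixels as $f$, and after a shift by half a pixel all its pixels vanish. ∎

## 3 Steerable Sampling

### 3.1 The Fourier Cutoff

Let $\mathcal F$ be a finite set of irreducible representations (irreps) of $\mathrm{SO}(d)$. We enlarge it, if necessary, to contain the trivial irrep and to be closed under conjugation. Let $E_{\mathcal F}$ be the span of the matrix entries of its members.

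**Definition 3.** A function $M$ on $(\mathbb R^d)^n$ has *cutoff* $\mathcal F$ if $R\mapsto M(RX)$ lies in $E_{\mathcal F}$ for every $X$. The functions with bandwidth $B$ and cutoff $\mathcal F$ form the space $\mathcal M_n(B,\mathcal F)$. A finite complex measure $\nu$ on $\mathcal X_B$ has cutoff $\mathcal F$ if $R\mapsto\int\Psi(R^{-1}\cdot f)\,d\nu(f)$ lies in $E_{\mathcal F}$ for every continuous $\Psi$.

If $\nu$ has cutoff $\mathcal F$, its *correlation of order $n$*,
$$M_n[\nu]=\int f^{\otimes n}\,d\nu(f),$$
belongs to $\mathcal M_n(B,\mathcal F)$.

Rotation invariant distributions have a finite cutoff. So does the distribution of $R\cdot f_0$, where $f_0$ is any random image and the conditional density of $R$ given $f_0$ lies in $E_{\mathcal F}$. The pose may therefore be nonuniform and may depend on the object.

### 3.2 The Sampling Theorem

**Theorem 1.** *For every $d\ge2$, $n\ge1$, bandwidth $B$, cutoff $\mathcal F$ and pixel response $\phi$, there is $\Gamma<\infty$ such that*
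$$\|M\|_\infty\le\Gamma\,\sup_{Z\in\mathbb Z^m}|SM(Z)|\qquad\text{for all }M\in\mathcal M_n(B,\mathcal F).\tag{1}$$
*Moreover, for every finite complex measure $\kappa$ on $\mathbb R^m$, there are weights with $\sum_Z|w_Z|\le2\Gamma\|\kappa\|$ such that*
$$\int M\,d\kappa=\sum_{Z\in\mathbb Z^m}w_Z\,SM(Z)\qquad\text{for all }M\in\mathcal M_n(B,\mathcal F).\tag{2}$$

To see the geometry, take $M$ invariant and use point samples. Then $M$ is known on the set $\mathrm{SO}(d)\,\mathbb Z^m$. This set has unbounded holes: for example, it contains no configuration with $0<|x_1-x_2|<1$. However, it passes very close to most points of every large cube. On such a cube $M$ is nearly a polynomial, and near most points a polynomial varies slowly relative to its own size. The samples thus control $M$ on half of the cube, and a Remez inequality controls the rest.

**Remark 1.** Both hypotheses are needed. The function $\sin(\pi t)$ of one coordinate is band-limited and vanishes on the grid. The radial function $e^{-|x|^2}\sin(\pi|x|^2)$ also vanishes there, so even Gaussian decay of the spectrum cannot replace the band limit.

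## 4 Learning on the Grid

### 4.1 Datasets

A *noisy pixel image* is $y=Sf+\sigma\varepsilon$. Here $\sigma\ge0$ is known, and the $\varepsilon(z)$ are independent standard Gaussians, independent of everything else.

**Theorem 2.** *Fix any bandwidth and any pixel response.*

*(a) Two distributions on $\mathcal X_B$ with finite cutoffs that give the same distribution of $y$ are equal. In particular, this holds for rotation invariant distributions.*

*(b) Let $\rho$ be an irrep. Consider random pairs $(f,\ell)$ of an image and an integrable label in $\mathbb C^{d_\rho}$, such that $(R\cdot f,\rho(R)\ell)$ has the distribution of $(f,\ell)$ for every $R$. Among such pairs, the distribution of $(y,\ell)$ determines the distribution of $f$ and, almost everywhere, the predictor $\mathbb E[\ell\mid f]$.*

**Remark 2.** Each object needs to be seen only once, in one unknown pose. Individual images cannot in general be reconstructed. What the data determine is their distribution, and with it the optimal interpolation rule $\mathbb E[f\mid y]$. Applied to class indicators, part (b) determines the Bayes classifier at every finer resolution. Applied to $\ell=\Phi(f)$, it determines an equivariant map $\Phi$ on almost every input.

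The next result separates steerable symmetry from symmetry under finitely many rotations.

**Proposition 2.** *Let $G\subseteq\mathrm{SO}(d)$ be a closed subgroup. Point samples determine every $G$-invariant distribution on $\mathcal X_B$, for every $B$, if and only if every nonzero vector of $\mathbb Z^d$ has an infinite $G$-orbit.*

In three dimensions, rotations about a single axis therefore suffice exactly when the axis contains no nonzero grid vector.

### 4.2 Networks

A map $\Phi:\mathcal X_B\to\mathbb C^{d_\rho}$ is *$\rho$-steerable* if $\Phi(R\cdot f)=\rho(R)\Phi(f)$. It is *polynomial of degree at most $n$* if $\Phi(f)=\sum_{j=0}^n\int f^{\otimes j}d\kappa_j$ for finite vector valued measures $\kappa_j$. A network built from integrable steerable filters and Clebsch–Gordan products has an output at the origin with both properties.

**Definition 4.** A *pixel network* of degree at most $n$ is a map
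$$\mathcal N(y)=\sum_{j=0}^n\ \sum_{Z\in(\mathbb Z^d)^j}w_Z\,y(z_1)\cdots y(z_j)$$
with absolutely summable weights in $\mathbb C^{d_\rho}$. Its *rotation average* is
$$\overline{\mathcal N}(f)=\int\rho(R)^\dagger\,\mathcal N(S[R\cdot f])\,d\mu(R).$$

**Theorem 3.** *Fix any bandwidth and any pixel response, and let $\Phi$ be $\rho$-steerable.*

*(a) Suppose $\Phi$ is polynomial of degree at most $n$, and $\rho\in\mathcal F$. There is a pixel network of degree at most $n$ such that, for every $f\in\mathcal X_B$, each component of the error*
$$R\longmapsto\mathcal N(S[R\cdot f])-\rho(R)\Phi(f)$$
*is orthogonal to $E_{\mathcal F}$. In particular, $\overline{\mathcal N}=\Phi$ on $\mathcal X_B$.*

*(b) If $\Phi$ is continuous, it is a uniform limit on $\mathcal X_B$ of rotation averages of pixel networks with finitely many nonzero weights.*

**Remark 3.** The rotations act before sampling, as when a mesh is rotated and then voxelized. The network sees one pose at a time and is not told which. Rotating a stored pixel image by interpolation is a different operation and adds no information.

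## 5 Robustness to Noise

In this section we use point sampling and set
$$\gamma=\max\Big\{2,\ \frac{2n}{d-1}\Big\}.$$
Thus $\gamma=2n$ in two dimensions, and $\gamma=\max\{2,n\}$ in three.

### 5.1 Stability and Sample Complexity

Let $\Gamma(B)$ be the least constant in (1). Fix $\sigma>0$, and let $J(B,\delta)$ be the least number of independent noisy pixel images with the following property. For each $X$, some estimator is within $\delta$ of $M_n[\nu](X)$ with probability at least $2/3$, for every rotation invariant distribution $\nu$ on $\mathcal X_B$.

**Theorem 4.** *Let $\epsilon=0$ if $n\ge d$, and let $\epsilon>0$ be arbitrary otherwise. There are $c,C>0$, depending only on $d,n,\mathcal F,\sigma,\epsilon$, such that for $B\ge C$ and $0<\delta\le B^{-C}$,*
$$e^{cB^\gamma}\le\Gamma(B)\le e^{CB^{\gamma+\epsilon}},\qquad \delta^{-2}e^{cB^\gamma}\le J(B,\delta)\le\delta^{-2}e^{CB^{\gamma+\epsilon}}.$$

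At fixed bandwidth, aliasing therefore changes the constant in the sample complexity but preserves the rate $\delta^{-2}$. The lower bound applies to all estimators.

**Remark 4.** The exponential cost comes from a small set of configurations. Take any cube of side $C(B/\delta)^{\gamma-1+\epsilon}$. By Lemmas 3 and 6 and Bernstein's inequality, 99% of its points $X$ have a grid configuration $Z$ with $|M_n[\nu](X)-M_n[\nu](Z)|\le\delta/2$ for all invariant $\nu$. For these $X$, $O(\delta^{-2})$ images suffice, with a constant independent of $B$.

### 5.2 Finite Images

The same exponent appears with a finite field of view. Let $\Lambda_r=\{z\in\mathbb Z^d:|z|\le r\}$.

**Proposition 3.** *Let $n\ge d$. Consider compactly supported, rotation invariant distributions on the real polynomials of degree at most $D$ on $\mathbb R^d$, observed on $\Lambda_r$. There are $c,C>0$, depending only on $d,n$, such that for large $D$:*

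*(a) if $r\ge CD^{1-1/\gamma}$, the pixel moments of order $n$ determine $M_n$;*

*(b) if $r\le cD^{1-1/\gamma}$, two such distributions have identical pixel distributions and different $M_n$.*

For example, a volume of degree $D$ has on the order of $D^3$ coefficients, but on the order of $D^2$ voxels determine its third order correlations.

## 6 Conclusion

For band-limited data with continuous rotation symmetry, the grid limits what can be recovered from one image but not what can be learned from many. Resolution instead enters through the sample complexity, whose exponent we have determined. The quantitative bounds are proved only for point sampling, and they leave a factor $B^\epsilon$ in the exponent when $n<d$. For other pixel responses we prove that $\Gamma$ is finite without estimating it.

## A Proofs

We first fix notation for both appendices. Let $G\subseteq\mathrm{SO}(d)$ be a closed subgroup with Haar probability measure $\mu$. Let $E\subset C(G)$ be a nonzero finite dimensional space with the $L^2$ norm, and choose $c_E$ with $\|u\|_\infty\le c_E\|u\|$ on $E$. The main case is $G=\mathrm{SO}(d)$ and $E=E_{\mathcal F}$. We may assume $B\ge1$. Cubes are parallel to the axes.

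Let $\mathcal M$ consist of the functions $M$ of bandwidth $B$ for which $\mathbf M(X):=(R\mapsto M(RX))$ lies in $E$ for every $X$. For continuous $F:\mathbb R^m\to E$, put
$$TF(R,U)=\int F(U+R^{-1}Y)(R)\,d\phi^{\otimes n}(Y).$$
Then
$$T\mathbf M(R,R^{-1}Z)=SM(Z).\tag{3}$$

Let $C_1$ be the constant of Lemma 1, and set $A=32\pi em^2$ and $\beta=2C_1AB$. Define
$$\mathcal K=\{F:\mathbb C^m\to E\text{ entire}:\ \|F(0)\|=1,\ \|F(\zeta)\|\le C_1e^{\beta|\zeta|}\}.$$
This set is compact by Montel's theorem. Call $X$ *$c$-observed* if for every $F\in\mathcal K$ there are $R\in G$ and $Z\in\mathbb Z^m$ such that $U=R^{-1}Z-X$ satisfies $|U|\le2$ and $|TF(R,U)|\ge c$.

Finally, the near coincidences between the grid and its rotations are measured by
$$\Sigma(L,r)=\sum_{\substack{K,K'\in\mathbb Z^m\\0<|K|,|K'|\le L}}\mu\{R\in G:|RK-K'|\le1/r\}.$$
If all nonzero grid vectors have infinite orbits, each set $\{R:RK=K'\}$ is empty or a coset of a closed subgroup of infinite index. It is then null, and so
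$$\lim_{r\to\infty}\Sigma(L,r)=0\quad\text{for every }L.\tag{4}$$

### A.1 Proof of Theorem 1

By Lemma 4, each $F\in\mathcal K$ has a point $(R,U)$ with $|U|\le1$ and $TF(R,U)\ne0$. The map $(F,R,U)\mapsto TF(R,U)$ is continuous and $\mathcal K$ is compact. Hence there are $c>0$, $\eta\in(0,1/2]$ and finitely many pairs $(R_i,U_i)$, with $|U_i|\le1$, such that each $F\in\mathcal K$ has an index $i$ for which
$$|TF(R,U)|\ge c\quad\text{whenever }\|R-R_i\|\le\eta,\ |U-U_i|\le2\eta .$$

Apply Lemma 3 with $\mathcal V_i=\{R:\|R-R_i\|\le\eta\}$ and $\theta_i=R_iU_i$. By (4), if $r$ is large, three quarters of the points $X$ of every cube of side $r$ have the following property. For every $i$, there are $R\in\mathcal V_i$ and $Z\in\mathbb Z^m$ with $|Z-RX-\theta_i|<\eta$. For $U=R^{-1}Z-X$ this gives
$$|U-U_i|=|Z-RX-RU_i|\le2\eta.$$
These points are therefore $c$-observed, and Lemma 2 gives (1).

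For (2), note that $\mathcal M$ is weak-* closed in $L^\infty$. Indeed, bandwidth and cutoff are each expressed by orthogonality to a family of integrable functions. Thus $\mathcal M$ is the dual of $\mathcal Y=L^1/\mathcal M_\perp$.

A finite measure $\kappa$ acts on $\mathcal M$ as the integrable function $\kappa*\chi$, where $\chi$ is an even Schwartz function with $\hat\chi=1$ near the band. It therefore defines an element of $\mathcal Y$, of norm at most $\|\kappa\|$. The operator $w\mapsto\sum_Zw_Z\,\delta_Z*\phi^{\otimes n}$ from $\ell^1$ to $\mathcal Y$ has adjoint $S$. Now (1) and Theorem C3 give (2). ∎

### A.2 Proof of Theorem 2

Let $\varepsilon'$ be an independent copy of the noise, and define a polynomial in the observed pixels by
$$W_Z(y)=\mathbb E_{\varepsilon'}\prod_{j=1}^n\big(y(z_j)+i\sigma\varepsilon'(z_j)\big).$$
All positive powers of $\varepsilon(z)+i\varepsilon'(z)$ have mean zero. Consequently,
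$$\mathbb E[W_Z(y)\mid f]=\prod_jSf(z_j),\qquad\mathbb E|W_Z(y)|^2\le C(n,\sigma,\phi).\tag{5}$$

For (a), let $\nu$ be the difference of the two distributions. It has a finite cutoff and total mass zero. By (5), $SM_n[\nu]=0$, so $M_n[\nu]=0$ for every $n$ by Theorem 1. Polynomials in point values are dense in $C(\mathcal X_B)$ by the Stone–Weierstrass theorem. Hence $\nu=0$.

For (b), part (a) determines the distribution of $f$. Define $\nu_k(\cdot)=\mathbb E[\ell_k\mathbf 1\{f\in\cdot\}]$. Then
$$\int\Psi(R^{-1}\cdot f)\,d\nu_k=\mathbb E\big[(\rho(R)\ell)_k\Psi(f)\big],$$
so $\nu_k$ has a finite cutoff. The data determine its total mass and $SM_n[\nu_k](Z)=\mathbb E[\ell_kW_Z(y)]$. By the argument for (a), they determine $\nu_k$. Its density with respect to the distribution of $f$ is $\mathbb E[\ell_k\mid f]$. ∎

### A.3 Proof of Proposition 2

Suppose all the orbits are infinite. Take $E$ to be the constants. Then (4) and Lemma 5 give (1) for $G$-invariant functions, and the proof of Theorem 2(a) applies.

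Suppose instead that a nonzero $k\in\mathbb Z^d$ has a finite orbit $\mathcal O$. The image $\prod_{v\in\mathcal O}\sin^2(\pi v\cdot x)$ is nonzero, band-limited and $G$-invariant. It has the same pixels as the zero image. ∎

### A.4 Proof of Theorem 3

Let $\Phi$ be any polynomial map, with measures $\kappa_j$. Apply (2) to each component of each $\kappa_j$ with $j\ge1$, and keep the constant term. This defines a pixel network $\mathcal N$.

For $g\in E_{\mathcal F}$ and $f\in\mathcal X_B$, set $M=\int g(R)[R\cdot f]^{\otimes j}d\mu(R)$. Since
$$M(R'X)=\int g(R'R)[R\cdot f]^{\otimes j}(X)\,d\mu(R),$$
we have $M\in\mathcal M_j(B,\mathcal F)$. Applying (2) and summing over $j$ gives
$$\int g(R)\,\mathcal N(S[R\cdot f])\,d\mu(R)=\int g(R)\,\Phi(R\cdot f)\,d\mu(R).\tag{6}$$
For steerable $\Phi$, this is the orthogonality in (a). Taking the entries of $\rho^\dagger$ for $g$ gives $\overline{\mathcal N}=\Phi$.

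For (b), choose a polynomial $\Phi'$ in point values that is uniformly within $\delta$ of $\Phi$. Since $\Phi$ is steerable and $\rho$ is unitary, $\int\rho(R)^\dagger\Phi'(R\cdot f)\,d\mu$ is also within $\delta$ of $\Phi(f)$. By (6), it equals $\overline{\mathcal N}(f)$ for a pixel network $\mathcal N$. Truncating the summable weights changes this by a uniformly small amount. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** By Lemma 6, the hypothesis of Lemma 5 holds with $r=CB^{\gamma-1+\epsilon}$. This bounds $\Gamma(B)$.

Take the weights in (2) for $\kappa=\delta_X$. By (5), $\sum_Zw_ZW_Z(y)$ is an unbiased estimator of $M_n[\nu](X)$ with second moment at most $C\Gamma(B)^2$. Averaging it over the images and applying Chebyshev's inequality bounds $J$.

**A space of concentrated images.** Fix a real radial Schwartz function $h_0$ of bandwidth one with $h_0(0)=1$. Choose $a_0,a_1>0$ such that $h_0\ge1/2$ on $|x|\le a_0$ and $|h_0(x)|\le a_1/|x|$ everywhere. For a small constant $c_1$, let
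$$D=\lfloor c_1B^\gamma\rfloor,\qquad h(x)=h_0\Big(\frac{Bx}{2D}\Big)^{2D},\qquad V=\{ph:\ p\text{ real},\ \deg p\le D\}.$$
The space $V$ is rotation invariant, its members have bandwidth $B$, and its dimension $N$ is at most $(D+1)^d$.

If $f=ph\in V$, then $|p|\le4^D\|f\|_\infty$ on the ball of radius $2a_0D/B$. Theorem C2(b), applied on lines through the origin, gives outside this ball
$$|f(x)|\le\Big(\frac{4B|x|}{a_0D}\Big)^D\Big(\frac{2a_1D}{B|x|}\Big)^{2D}\|f\|_\infty .$$
Hence, with $r=C_3D/B$ for a constant $C_3$ depending only on $h_0$,
$$|f(x)|\le e^{-D}(r/|x|)^D\|f\|_\infty\qquad\text{for }|x|\ge r.\tag{7}$$
Both $D$ and $r$ tend to infinity with $B$, at most polynomially. For large $B$, members of $V$ satisfy $\|f\|_1\le Cr^d\|f\|_\infty$ by (7). They also satisfy $\|f\|_\infty\le(2B)^{d/2}\|f\|_2$ by Fourier inversion.

**Two distributions.** For small $c_1$, there is a nonzero real polynomial $P$, of degree at most $D$ in each $x_j$, that is symmetric, rotation invariant and zero on $\Lambda_r^n$.

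- If $n\ge d$, use Lemma 7, noting that $r\le C_3c_1^{1/\gamma}D^{1-1/\gamma}$.
- If $n<d$, then $\gamma=2$ and $2r^2+2\le D$. Take $P=\prod_j\prod_{0\le l\le r^2}(|x_j|^2-l)$, with $l$ ranging over integers.

Normalize $\Theta=Ph^{\otimes n}\in V^{\otimes n}$ in $L^2$. In a product orthonormal basis, some coefficient of $\Theta$ is at least $N^{-n/2}$ in absolute value. Each basis function has $L^1$ norm at most $B^C$, so $\|\Theta\|_\infty\ge B^{-C}$.

Apply Lemma 8 with $a=(2B)^{-d/2}$. We obtain invariant distributions $\nu_\pm$ on $V\cap\mathcal X_B$ with the same pixel distribution on $\Lambda_r$. For $M=M_n[\nu_+]-M_n[\nu_-]$, there is an $X$ with $\Delta:=|M(X)|\ge B^{-C}$.

The function $M$ vanishes on $\Lambda_r^n$. By (7), it is at most $2e^{-D}$ in absolute value on the rest of $\mathbb Z^m$. Thus $\Gamma(B)\ge\Delta e^D/2$, which is the first lower bound.

**Testing.** We use Le Cam's two point method. Couple $f_\pm\sim\nu_\pm$ so that they agree on $\Lambda_r$. By (7), $\|Sf_+-Sf_-\|_{\ell^2}\le Cr^de^{-D}$. Pinsker's inequality then shows that the distributions $\pi_\pm$ of $y$ have total variation distance $\upsilon\le Cr^de^{-D}/\sigma$.

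Let $\nu_t=\frac{1+t}2\nu_++\frac{1-t}2\nu_-$, and let $\pi_t$ be the corresponding distribution of $y$. If $p_\pm$ are densities of $\pi_\pm$ with respect to a common measure, then
$$\chi^2(\pi_t\|\pi_0)=t^2\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le t^2\upsilon .$$
For $\delta\le\Delta/3$, take $t=3\delta/\Delta$. The correlations of $\nu_t$ and $\nu_0$ at $X$ differ by $3\delta$. If $Jt^2\upsilon\le1/4$, the total variation distance between the distributions of $J$ images is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. No estimator can then succeed under both. Therefore $J(B,\delta)\ge\Delta^2/(36\delta^2\upsilon)$. ∎

### A.6 Proof of Proposition 3

For (a), we may take $r=CD^{1-1/\gamma}$. Suppose two distributions have the same pixel moments of order $n$. The difference $P$ of their correlations is an invariant polynomial of degree at most $nD$ that vanishes on $\Lambda_r^n$.

Let $Q$ be the centered cube of side $r/\sqrt m$, and let $\eta=c'r/D$ with $c'=c'(d,n)$ small. By Lemma 1 and the Schwarz lemma, three quarters of the points $X\in Q$ satisfy
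$$|P(X+U)-P(X)|\le\tfrac12|P(X)|\qquad\text{for }|U|\le\eta .$$
Apply Lemma 3 with $\mathcal V=\mathrm{SO}(d)$ and $\theta=0$, and then Lemma 6. The required condition is that $r^\gamma/D^{\gamma-1}=C^\gamma$ be large. It follows that three quarters of the points of $Q$ are within $\eta$ of some $R^{-1}Z$. Here $|Z|\le r/2+\eta\le r$, so $P(R^{-1}Z)=0$. Thus $P$ vanishes on half of $Q$, and $P=0$.

For (b), we may take $r=cD^{1-1/\gamma}\ge1$. Apply Lemmas 7 and 8, with $V$ the polynomials of degree at most $D$ and the $L^2$ inner product on the unit ball. ∎

## B Technical Lemmas

**Lemma 1.** *There is $C_1=C_1(m)\ge1$ with the following property. Let $P$ be a polynomial on $\mathbb C^m$ of degree at most $D$, where $D\ge1$, with values in a finite dimensional Hilbert space. In any real cube of side $r$, at least three quarters of the points $X$ satisfy*
$$\|P(X+\zeta)\|\le C_1e^{C_1D|\zeta|/r}\|P(X)\|\qquad\text{for all }\zeta\in\mathbb C^m .$$

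*Proof.* We first treat such a polynomial $p$ in one variable. We claim that for $b>0$, outside a set of real $x$ of measure at most $C_0D/b$,
$$\|p(x+\zeta)\|\le e^{b|\zeta|}\|p(x)\|\qquad\text{for all }\zeta\in\mathbb C,\tag{8}$$
where $C_0$ is absolute.

Assume $p$ is not constant. Factor $\|p(x)\|^2=|q(x)|^2$ on $\mathbb R$, where the scalar polynomial $q$ has its zeros in the closed lower half plane. For a unit vector $u$, apply the maximum principle to $\langle p(z),u\rangle/q(z)$ and to $\overline{\langle p(\bar z),u\rangle}/q(z)$. This gives $\|p(x+iy)\|\le|q(x+i|y|)|$, and the right side increases with $|y|$.

Let $g=q'/q$, and let $g^*(x)$ be the supremum of $|g(x+s+iy)|$ over $y>0$ and $|s|\le y$. Integrating $g$ along a segment in this cone gives
$$\|p(x+\zeta)\|\le|q(x+\operatorname{Re}\zeta+i|\zeta|)|\le e^{\sqrt2|\zeta|g^*(x)}\|p(x)\|$$
whenever $g^*(x)$ is finite.

We bound $g^*$ by the classical argument for the weak type of conjugate functions. In the upper half plane $\operatorname{Im}g\le0$. So for $t>0$, the harmonic function
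$$v=\operatorname{Re}\frac g{g-it}=\frac{|g|^2-t\operatorname{Im}g}{|g|^2-2t\operatorname{Im}g+t^2}$$
takes values in $[0,1]$ and is at least $1/2$ where $|g|\ge t$. It is the Poisson integral of its boundary values, and
$$\int_{\mathbb R}v=\lim_{y\to\infty}\pi y\,v(iy)=\pi\deg q/t.$$
The Hardy–Littlewood maximal theorem gives $|\{g^*>t\}|\le CD/t$. This proves (8).

In $m$ variables, take $b=4mC_0D/r$. Let $P_j(X)$ be the function $(\zeta_1,\dots,\zeta_j)\mapsto P(X+(\zeta_1,\dots,\zeta_j,0,\dots,0))$, regarded as an element of $L^2(\mathbb C^j,\prod_ib^2e^{-4b|\zeta_i|})$. Each $P_j$ is again a polynomial in $X$ with values in a finite dimensional Hilbert space.

Apply (8) to $P_{j-1}$ in the $j$th coordinate. Outside a fraction $1/(4m)$ of the cube,
$$\|P_j(X)\|^2\le\|P_{j-1}(X)\|^2\int_{\mathbb C}b^2e^{-2b|\zeta|}=\tfrac\pi2\|P_{j-1}(X)\|^2 .$$
Thus $\|P_m(X)\|\le C\|P(X)\|$ on three quarters of the cube. Finally, the mean value inequality on polydiscs of radius $1/b$ gives $\|P(X+\zeta)\|\le Ce^{2b\sqrt m|\zeta|}\|P_m(X)\|$. ∎

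**Lemma 2.** *For $c>0$ there is $r_0=r_0(d,n,\phi,c_E,c)$ with the following property. If $r\ge r_0$ and three quarters of every cube of side $r$ is $c$-observed, then all $M\in\mathcal M$ satisfy*
$$\|M\|_\infty\le(2c_E/c)\,(8m)^{2ABr}\|SM\|_\infty .$$

*Proof.* Let $Q$ be a cube of side $r$ with center $X_0$, and let $D=\lceil ABr\rceil$. Let $P$ be the Taylor polynomial of $\mathbf M$ at $X_0$ of degree $D-1$.

For each unit $u\in E$, the function $\langle\mathbf M,u\rangle$ has bandwidth $B$ and is bounded by $\|M\|_\infty$. By Theorem C1, on the ball of radius $\sqrt m\,r$ about $X_0$,
$$\|\mathbf M-P\|\le\frac{(2\pi mBr)^D}{D!}\|M\|_\infty\le(16m)^{-D}\|M\|_\infty .$$
For large $r_0$, this ball contains all points $X+U+R^{-1}Y$ with $X\in Q$, $|U|\le2$ and $Y\in\operatorname{supp}\phi^{\otimes n}$.

At least half of the points $X\in Q$ are $c$-observed and satisfy the conclusion of Lemma 1. For these, either $P(X)=0$ or $P(X+\cdot)/\|P(X)\|\in\mathcal K$, because $C_1D/r\le\beta$. In the second case there are $R,Z$ with $|R^{-1}Z-X|\le2$ and $c\|P(X)\|\le|TP(R,R^{-1}Z)|$. By (3), in both cases,
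$$c\|P(X)\|\le\|SM\|_\infty+c_E\|\phi\|^n(16m)^{-D}\|M\|_\infty .$$
Apply Theorem C2(a) to the real polynomials $\operatorname{Re}\langle P,u\rangle$. Since $|M(X_0)|\le c_E\|P(X_0)\|$, we get
$$|M(X_0)|\le\frac{c_E}c\Big((8m)^D\|SM\|_\infty+c_E\|\phi\|^n2^{-D}\|M\|_\infty\Big).$$
As $D\ge r$, the coefficient of $\|M\|_\infty$ is at most $1/2$ for large $r_0$. Take the supremum over $X_0$. ∎

**Lemma 3.** *There is $C_2=C_2(m)$ with the following property. Let $\mathcal V\subseteq G$ have positive measure, and let $\theta\in\mathbb R^m$ and $\eta>0$. In any cube of side $r$, the fraction of points $X$ for which no $R\in\mathcal V$ and $Z\in\mathbb Z^m$ satisfy $|Z-RX-\theta|<\eta$ is at most $C_2\,\mu(\mathcal V)^{-2}\,\Sigma(C_2/\eta,r)$.*

*Proof.* Fix a Schwartz function $\chi_0$ with compact spectrum and $\chi_0(0)\ne0$. For large $t$, positive multiples of $(1-|Y|^2)|\chi_0(tY)|^2$ and of $|\chi_0(Y/t)|^2$ give two functions:

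- $\chi$, with compact spectrum, $\int\chi=1$, and $\chi\le0$ on $|Y|\ge1$;
- $\omega\ge0$, with spectrum in the unit ball and $\omega\ge1$ on $[-\frac12,\frac12]^m$.

By Poisson summation,
$$\psi(Y):=\sum_Z\eta^{-m}\chi\Big(\frac{Y+\theta-Z}\eta\Big)=\sum_{|K|\le C/\eta}c_Ke^{2\pi iK\cdot Y},\qquad c_0=1,\quad|c_K|\le\|\chi\|_1 .$$
Let $\Xi(X)$ be the mean of $\psi(RX)$ over $R\in\mathcal V$. At an exceptional point, $\Xi(X)\le0$. If $X_0$ is the center of the cube, the exceptional fraction is therefore at most
$$r^{-m}\int|\Xi(X)-1|^2\,\omega\Big(\frac{X-X_0}r\Big)dX .$$
Expand the square. The term indexed by $K,K'\ne0$ and $R,R'$ is bounded by a constant, and it vanishes unless $|R^{-1}K-R'^{-1}K'|\le1/r$. Extend the integrals over $R,R'$ to all of $G$. Then $R'R^{-1}$ has distribution $\mu$, which gives the bound. ∎

**Lemma 4.** *Let $G=\mathrm{SO}(d)$. For every $F\in\mathcal K$, there are $R$ and $U$ with $|U|\le1$ and $TF(R,U)\ne0$.*

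*Proof.* Suppose otherwise. By analyticity, $TF(R,U)=0$ for all $R$ and $U$. Put $F_R=F(\cdot)(R)$. Cauchy's estimates give $|\partial^\alpha F_R(0)|\le C(e\beta)^{|\alpha|}$.

Let $\mathcal A$ be the Banach algebra of power series $a(\xi)=\sum a_\alpha\xi^\alpha$ with $\sum|a_\alpha|(e\beta)^{|\alpha|}<\infty$. It acts by $a\mapsto a(\partial)$ on the entire functions satisfying such estimates. By Taylor's formula, $a_R(\partial)F_R=TF(R,\cdot)=0$, where
$$a_R(\xi)=\prod_{j=1}^n\prod_{k=1}^d\tilde\phi_k\big((R\xi_j)_k\big),\qquad\tilde\phi_k(s)=\int e^{st}d\phi_k(t).$$

Fix $\xi\in\mathbb C^m$. We claim that no factor of $a_R(\xi)$ vanishes for all $R$. The zeros of $\tilde\phi_k$ are discrete and $G$ is connected, so otherwise $(R\xi_j)_k$ would be constant in $R$. The constant would equal its mean over $G$, which is zero. But $\tilde\phi_k(0)=1$.

Each factor is real analytic in $R$, so $a_R(\xi)\ne0$ for a dense set of $R$. Choose $R_1,\dots,R_s$ in this set whose evaluation functionals span $E^*$. Every $F_R$ is a linear combination of the $F_{R_i}$. Hence $\prod_ia_{R_i}$ lies in the ideal
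$$\mathcal J=\{a\in\mathcal A:\ a(\partial)F_R=0\text{ for all }R\}$$
and does not vanish at $\xi$.

The characters of $\mathcal A$ are the evaluations on a closed polydisc. So $\mathcal J$ lies in no maximal ideal, and $1\in\mathcal J$. This gives $F=0$, a contradiction. ∎

**Lemma 5.** *For point sampling, there is $C=C(d,n,G,E)$ such that, if $r\ge C$ and $\Sigma(CB,r)\le1/C$, then $\|M\|_\infty\le e^{CBr}\|SM\|_\infty$ on $\mathcal M$.*

*Proof.* The unit sphere of $E$ is equicontinuous, and each of its members has modulus at least one somewhere. So there are finitely many nonempty open sets $\mathcal V_i\subseteq G$ such that each unit $u\in E$ has $|u|\ge1/2$ on one of them.

For $F\in\mathcal K$ and $|U|\le1/\beta$, the Schwarz lemma gives $\|F(U)-F(0)\|\le(eC_1+1)\beta|U|$. Take $\eta=c'/B$, with $c'$ small and independent of $B$. For each $F\in\mathcal K$ there is then an $i$ such that
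$$|TF(R,U)|=|F(U)(R)|\ge1/4\qquad\text{for }R\in\mathcal V_i,\ |U|\le\eta.$$
Apply Lemma 3 to each $\mathcal V_i$, with $\theta=0$. For large $C$, three quarters of every cube of side $r$ is $\frac14$-observed. Lemma 2 completes the proof. ∎

**Lemma 6.** *Let $G=\mathrm{SO}(d)$, and let $\gamma,\epsilon$ be as in Theorem 4. For every $\delta>0$, there is $C$ such that $\Sigma(L,r)\le\delta$ whenever $L\ge2$ and $r\ge CL^{\gamma-1+\epsilon}$.*

*Proof.* Appending zero vectors shows that $\Sigma$ increases with $n$. We may therefore assume $n\ge d-1$, so that $\gamma=2n/(d-1)$. Write
$$\tau=\frac1{rL}=\lambda L^{-\gamma-\epsilon},\qquad\lambda\le\frac14 .$$
Then $r\ge4L$.

*Isotropic subspaces.* Suppose $K=(k_i)$ and $K'=(k_i')$ contribute to $\Sigma$. Then $|k_i\cdot k_l-k_i'\cdot k_l'|\le2L/r<1$, so these integers are equal. Thus the vectors $(k_i,k_i')\in\mathbb Z^{2d}$ span a rational subspace $W$ on which the form $|k|^2-|k'|^2$ vanishes.

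The dimension $j$ of $W$ satisfies $1\le j\le\min(n,d)$. The covolume $H(W)$ of $W\cap\mathbb Z^{2d}$ is at most $(2L)^j$. Put $b_j=2d-j-1$. Theorem C4 and dyadic summation give, for any $\epsilon'>0$,
$$\sum_{\substack{\dim W=j\\H(W)\le(2L)^j}}H(W)^{-n}\le C\big(1+L^{j(b_j-n)+\epsilon'}\big).\tag{9}$$

*From lattice points to volumes.* Fix $W$ and $R$, and let
$$\mathcal C=\{(k,k')\in W:\ |k|\le L,\ |Rk-k'|\le1/r\}.$$
If the lattice points of this symmetric convex set span $W$, then $j\mathcal C$ contains a fundamental domain of $W\cap\mathbb Z^{2d}$. Its translates by those points are disjoint and lie in $(j+1)\mathcal C$. So the number of $n$-tuples of lattice points in $\mathcal C$ that span $W$ is at most $C(\operatorname{vol}\mathcal C/H(W))^n$.

The space $W$ is the graph of an isometry defined on a $j$-dimensional subspace of $\mathbb R^d$. Extend this isometry to an element of $\mathrm O(d)$. Since $\mu$ is at most twice the Haar probability measure $\tilde\mu$ of $\mathrm O(d)$, invariance and scaling give
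$$\int(\operatorname{vol}\mathcal C)^nd\mu\le CL^{nj}I_j,\qquad I_j=\int\tilde\mu\{R:|Rx_i-x_i|\le\tau\text{ for all }i\}\,dx.\tag{10}$$
Here $x_1,\dots,x_n$ range over the unit ball of $\mathbb R^j\subseteq\mathbb R^d$.

*The integral.* At the cost of a factor $n!$, order the vectors so that, for each $i\le j$, the vector $x_i$ is farthest from the span of $x_1,\dots,x_{i-1}$. Let $s_i$ be this distance, and let $u_1,\dots,u_j$ be the Gram–Schmidt basis. Then $|x_l\cdot u_i|\le s_i$ for all $l$.

By induction, the conditions in (10) imply $s_i|Ru_i-u_i|\le2^{i-1}\tau$. Given $Ru_1,\dots,Ru_{i-1}$, the vector $Ru_i$ is uniform on a unit sphere of dimension $d-i$. The integrand is therefore at most $C\prod_{i\le j}\min(1,\tau/s_i)^{d-i}$.

The ordered tuples with $t_i/2<s_i\le t_i$ have volume at most $C\prod_it_i^{\,n+j+1-2i}$. Indeed, $t_i$ bounds $j-i+1$ coordinates of $x_i$ and one coordinate of each of the $n-i$ later vectors. These exponents are positive, and
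$$(n+j+1-2i)-(d-i)=(n-d+1)+(j-i)\ge0,$$
with equality only when $n=d-1$ and $i=j$. Summing over dyadic $t_i\le1$ gives
$$I_j\le C\mathcal L\,\tau^{\sum_{i\le j}(d-i)}=C\mathcal L\,\tau^{jb_j/2},\tag{11}$$
where $\mathcal L=1$ if $n\ge d$, and $\mathcal L=\log(1/\tau)$ if $n=d-1$.

*Conclusion.* By (9), (10) and (11),
$$\Sigma(L,r)\le C\mathcal L\sum_j\big(L^{nj}+L^{jb_j+\epsilon'}\big)\tau^{jb_j/2}.$$
We have $jb_j/2\ge1$, and $\gamma b_j/2\ge n$ because $b_j\ge d-1$.

If $n\ge d$, take $\epsilon'=\gamma-2>0$ to get $\Sigma\le C\lambda$. If $n=d-1$, take $\epsilon'=\epsilon/2$ to get $\Sigma\le C\lambda L^{-\epsilon/2}\log(L^{2+\epsilon}/\lambda)$. Both bounds tend to zero with $\lambda$, uniformly in $L\ge2$. ∎

**Lemma 7.** *Let $n\ge d$. There is $c>0$ such that, if $1\le r\le cD^{1-1/\gamma}$, some nonzero real polynomial of degree at most $D$ on $(\mathbb R^d)^n$ is invariant under rotations and under permutations of the points, and vanishes on $\Lambda_r^n$.*

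*Proof.* The compact group $\mathrm{SO}(d)\times S_n$ has dimension $d(d-1)/2=m/\gamma$. Finitely many invariant polynomials separate its orbits. The fibers of the map they define are orbits, so this map has rank at least $m-m/\gamma$ somewhere. Hence at least that many invariants are algebraically independent.

The invariants of degree at most $D$ therefore have dimension at least $c'D^{m(1-1/\gamma)}$. Vanishing on $\Lambda_r^n$ imposes at most $(3r)^m$ linear conditions, which is fewer when $c$ is small. ∎

**Lemma 8.** *Let $V$ be a rotation invariant space of real functions on $\mathbb R^d$, of dimension $N$, with an invariant inner product. Let $\Theta\in V^{\otimes n}$ be a symmetric, rotation invariant unit tensor that vanishes, as a function, on $\Lambda_r^n$. For every $a>0$, there are rotation invariant distributions $\nu_\pm$ on the ball of radius $a$ in $V$ under which $f|_{\Lambda_r}$ has the same distribution, and*
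$$M_n[\nu_+]-M_n[\nu_-]=\alpha\Theta,\qquad\alpha\ge\Big(\frac a{(n+1)N^2}\Big)^n .$$

*Proof.* On the ball of radius $a/(n+1)$ in $V$, take $n$ copies of the uniform probability density and one smooth radial probability density of compact support. Let $\psi$ be their convolution. A directional derivative of the uniform density has total variation at most $(n+1)N/a$.

In orthonormal coordinates, put
$$u=(-1)^n\sum_{i_1,\dots,i_n}\Theta_{i_1\dots i_n}\partial_{i_1}\cdots\partial_{i_n}\psi .$$
This function is rotation invariant, has integral zero, and satisfies $\|u\|_1\le((n+1)N^2/a)^n$. Integration by parts gives $\int f^{\otimes n}u(f)\,df=n!\,\Theta$.

Let $\nu_\pm$ have densities $2\max(\pm u,0)/\|u\|_1$, so that $\alpha=2\,n!/\|u\|_1$. At a linear functional $\xi$ on $V$, the Fourier transform of $u$ is a constant times $\xi^{\otimes n}(\Theta)\hat\psi(\xi)$. This vanishes whenever $\xi$ is a linear combination of evaluations on $\Lambda_r$. So $f|_{\Lambda_r}$ has the same characteristic function under $\nu_+$ and $\nu_-$. ∎

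## C Auxiliary Results

**Theorem C1 (Bernstein).** *If a bounded function has spectrum in the ball of radius $b$, then $\|\partial_v^kM\|_\infty\le(2\pi b)^k\|M\|_\infty$ for every unit vector $v$.*

**Theorem C2.** *Let $p$ be a real polynomial of degree at most $D$.*

*(a) (Brudnyi and Ganzburg, 1973.) If $Q\subset\mathbb R^m$ is a convex body and $Q'\subseteq Q$ has positive measure, then $\sup_Q|p|\le(4m|Q|/|Q'|)^D\sup_{Q'}|p|$.*

*(b) (Chebyshev.) In one variable, $|p(t)|\le(2|t|/b)^D\sup_{[-b,b]}|p|$ for $|t|\ge b>0$.*

**Theorem C3 (Rudin, 1991, Theorem 4.13).** *Let $\mathcal T$ be a bounded operator between Banach spaces, with $\|v\|\le\Gamma\|\mathcal T^*v\|$ for all $v$. Then the image under $\mathcal T$ of the open ball of radius $\Gamma$ contains the open unit ball.*

**Theorem C4.** *Let $1\le j\le d$ and $\epsilon>0$. The number of rational $j$-dimensional subspaces $W\subset\mathbb R^{2d}$ on which $|k|^2-|k'|^2$ vanishes, with $H(W)\le t$, is $O(t^{2d-j-1+\epsilon})$.*

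*Proof.* Franke, Manin and Tschinkel (1989) prove the following. The quotient of a semisimple group over $\mathbb Q$ by a rational parabolic subgroup has $O(t(\log t)^{b-1})$ rational points of anticanonical height at most $t$, where $b$ is its Picard rank.

Each component of the variety of totally isotropic $j$-planes is such a quotient of the split group $\mathrm{SO}(d,d)$. Its tangent space at $W$ is an extension of $\bigwedge^2W^*$ by $\operatorname{Hom}(W,W^\perp/W)$. The anticanonical bundle is therefore the Plücker bundle raised to the power $(j-1)+(2d-2j)=2d-j-1$. Since $H(W)$ is the Euclidean Plücker height, the anticanonical height is comparable to $H(W)^{2d-j-1}$. ∎
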